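\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inn}[2]{\left\langle {#1},{#2}\right\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ord}{ord}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Penalty Proof of the Convergence Lemma\\ for Piecewise Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence lemma of Deng, Li and Li: for a finite composition of analytic mappings and maxima, the $\delta$-stationary points around an isolated local minimum point $x^*$ approach $x^*$ as $\delta\to0$. Every locally compact semi-analytic domain is covered. A quadratic penalty turns the question into one about an open set given by two analytic inequalities, and a comparison of orders of vanishing along one arc settles it. No stratification, sub-analytic or o-minimal theory, Sard theorem or {\L}ojasiewicz inequality is used. The only tool beyond calculus is curve selection for strict analytic inequalities, which an appendix derives from the classical theorems of Weierstrass and Puiseux.
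\end{abstract}

\section{Introduction}
Our subject is the local behavior of the problem
\[\mathrm{Minimize}\quad f(x),\quad x\in\Omega\subseteq\R^n,\]
when $f$ is built from finitely many analytic mappings and maxima. Numerical methods return only approximately stationary points, so one would like such points to lie close to a true solution. Deng, Li and Li \cite[Theorem 1.1]{DLL} proved that they do near an isolated local minimum point. They state the result for a cube and allow more general domains in a footnote. We prove the general form.

\begin{theorem}[Convergence lemma]\label{thm:main}
Let $\Omega\subseteq\R^n$ be a locally compact semi-analytic set, and let $f:\Omega\to\R$ be a finite composition of analytic mappings and the maximum operator. Let $x^*$ be an isolated local minimum point of $f$. Then there is $r_1>0$ with the following property. For each $\varepsilon>0$ there is $\delta_0>0$ such that, for $\delta<\delta_0$, all $\delta$-stationary points in $B(x^*,r_1)\cap\Omega$ belong to $B(x^*,\varepsilon)$.
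\end{theorem}

By compactness, it is enough to show that a nearly stationary point has a nearly optimal value. This is the content of the next statement, in which $x^*$ is arbitrary.

\begin{theorem}[Value estimate]\label{thm:value}
Let $\Omega$ and $f$ be as above, and let $x^*\in\Omega$. There is $r>0$ such that, for every $\delta\ge0$ and every $\delta$-stationary point $x\in B(x^*,r)\cap\Omega$,
\[|f(x)-f(x^*)|\le\delta.\]
\end{theorem}

The proof of Theorem~\ref{thm:main} in \cite{DLL} uses semi-analytic stratifications with Whitney's condition (a), the semi-analyticity of rank loci, and the finiteness and arcwise connectedness of components. The shortest other route we know is to quote the nonsmooth {\L}ojasiewicz inequality of Bolte, Daniilidis and Lewis \cite{BDL}. That inequality implies Theorem~\ref{thm:value}, so the estimate is not new as a statement. Quoting it, however, only moves the work elsewhere. Its proof rests on the calculus of sub-analytic sets, and its extension in \cite{BDLS} on Whitney stratifications and Kurdyka's inequality.

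For an analytic function on an open set, estimates of this kind go back to Bochnak and {\L}ojasiewicz \cite{BL}. They have a well-known short proof: select an arc of violating points and compare orders of vanishing along it. See \cite[Lemma 2.2.8]{Valette} for a version on sub-analytic manifolds. This argument is the closest to ours. It can be applied to $f$ directly, but stationarity is defined with quantifiers and limits. One must therefore first know that the violating points form a sub-analytic set, which is obtained from Gabrielov's complement theorem (see \cite{BM}), and then select an arc in such a set.

Our idea is to look for the arc elsewhere. We write the local constraints at a violating point as one equation $h=0$, on whose solutions $f$ equals an analytic function $g$. We then enforce this equation by the penalty $h/t$ and \emph{keep $t$ as a variable}. The penalized minimizers lie in an explicit open set, defined by two analytic inequalities with no quantifiers. Singularities of $\Omega$ and of the pieces of $f$ never have to be examined. The penalty device comes from the proofs of the multiplier rule by Beltrami \cite{Beltrami} and McShane \cite{McShane}. Recording that the penalty term tends to zero is also familiar from sequential optimality conditions \cite{AMS}. What we add is the combination of this device with the arc argument.

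Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:proof} proves both theorems. Section~\ref{sec:values} draws two consequences for exact stationary points, and Section~\ref{sec:discussion} describes the limits of the method. Appendix~\ref{app:curve} verifies the form of curve selection that we use.

\section{Preliminaries}\label{sec:pre}

\subsection*{Sets and arcs}
We write $B(x,r)$ for an open Euclidean ball and $\bar A$ for the closure of $A$. A set $\Omega\subseteq\R^n$ is \emph{semi-analytic} if each point of $\R^n$ has a neighborhood in which membership in $\Omega$ is determined by the signs ($-$, $0$ or $+$) of finitely many analytic functions.

An \emph{arc from $w$ into $W$} is an analytic mapping $\gamma$, defined near $0\in\R$, with $\gamma(0)=w$ and $\gamma(\tau)\in W$ for all small $\tau>0$. For a function $G$ analytic near $0\in\R$, its order of vanishing at $0$ is $\ord G$, with $\ord 0=\infty$. We need the following classical fact \cite{Loj}; see \cite[\S3]{Milnor} for the polynomial case.

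\begin{proposition}[Curve selection]\label{prop:curve}
Let $p_1,\dots,p_k$ be analytic near $w\in\R^N$, and let $W=\{p_1>0,\dots,p_k>0\}$. If $w\in\bar W$, then there is an arc from $w$ into $W$.
\end{proposition}

\subsection*{Mappings and functions}
A mapping is \emph{analytic} if it is given by a convergent power series near each point of its domain. The hypothesis on $f$ means that $f=f_m\circ\dots\circ f_1$, where each layer $f_i$ either is analytic or has all its components of the form $z\mapsto\max_{j\in S}z_j$. Near a point of $\Omega$, the same formula extends $f$ to a neighborhood in $\R^n$. Like each layer, this extension is locally Lipschitz and has one-sided directional derivatives, denoted by $\partial f(x)/\partial s$ for unit vectors $s$.

\subsection*{Terminologies in optimization}
A \emph{direction} at $x\in\Omega$ is a unit tangent vector of $\Omega$, that is, a limit $s=\lim(y_k-x)/\norm{y_k-x}$ with $y_k\in\Omega\setminus\{x\}$ and $y_k\to x$. For a cube, these are just the normalized vectors $x'-x$ with $x'\in\Omega\setminus\{x\}$. By the Lipschitz property,
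\[\frac{\partial f(x)}{\partial s}=\lim_{k\to\infty}\frac{f(y_k)-f(x)}{\norm{y_k-x}}.\]

\begin{definition}
For $\delta\ge0$, a point $x\in\Omega$ is \emph{$\delta$-stationary} when $\partial f(x)/\partial s\ge-\delta$ for all directions $s$ at $x$. \emph{Stationary} means $0$-stationary.
\end{definition}

We use only one consequence of this definition. If $x$ is $\delta$-stationary and $c>\delta$, then
\begin{equation}\label{eq:cone}
f(y)-f(x)+c\norm{y-x}>0\qquad\text{for all $y\in\Omega\setminus\{x\}$ near $x$.}
\end{equation}
Otherwise, violating points $y_k\to x$ would have a subsequence defining a direction $s$ with $\partial f(x)/\partial s\le-c$.

As in the proof in \cite{DLL}, $x^*$ is an \emph{isolated local minimum point} if $f(x)>f(x^*)$ for all $x\in\Omega\setminus\{x^*\}$ near $x^*$. This covers every local minimum point that has no other local minimum point nearby.

\section{Proof of the Convergence Lemma}\label{sec:proof}
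There are three steps. We first describe $f$ and $\Omega$ near $x^*$ by finitely many pairs $(g,h)$ of analytic functions on an open set $U$, with $h\ge0$. To such a pair we attach the open set
\begin{equation}\label{eq:W}
W:=\left\{(y,t)\in U\times\R:\ h(y)<t\,g(y)^2,\ \ \norm{t\grad g(y)+\grad h(y)}^2<t^2g(y)^2\right\}.
\end{equation}
Next we show that a point $x$ violating the value estimate gives $(x,0)\in\bar W$. Last, we show that $(x^*,0)\notin\bar W$.

\subsection{From the Maximum Operator to a Single Equation}
Call $(g,h)$ a \emph{model at $x$} if $h(x)=0$ and every zero $y$ of $h$ near $x$ satisfies $y\in\Omega$ and $f(y)=g(y)$. In particular, $f(x)=g(x)$. We obtain models by sorting points according to signs, as is also done in \cite{DLL}.

\begin{lemma}\label{lem:model}
Each $x^*\in\Omega$ has an open neighborhood $U$ and a finite family of pairs $(g,h)$, analytic on $U$ with $h\ge0$, that contains a model at every $x\in\Omega\cap U$.
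\end{lemma}
\begin{proof}
At each point of $\Omega$ near $x^*$, the mapping $F_i=f_i\circ\dots\circ f_1$ agrees with one of finitely many analytic mappings, all taking the value $F_i(x^*)$ at $x^*$. This follows by induction on $i$, starting from the identity. An analytic layer is composed with the mappings already found. A maximum layer selects coordinates in one of finitely many ways. We discard the selections with the wrong value at $x^*$, since by continuity they do not occur near $x^*$.

So, for small $U$, there is a finite set $\mathcal G$ of analytic functions on $U$ such that $f$ agrees with one of them at each point of $\Omega\cap U$. Let $\mathcal P$ consist of all differences of members of $\mathcal G$, together with finitely many analytic functions whose signs determine $\Omega\cap U$. Given $x\in\Omega\cap U$, choose $g\in\mathcal G$ with $g(x)=f(x)$, and put
\[h:=\sum_{p\in\mathcal P,\ p(x)=0}p^2.\]
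Only finitely many pairs arise. If $y$ is a zero of $h$ near $x$, then every $p\in\mathcal P$ has the same sign at $y$ as at $x$. Hence $y\in\Omega$, and $f(y)=\tilde g(y)$ for some $\tilde g\in\mathcal G$. For $y$ close enough to $x$, continuity forces $\tilde g(x)=f(x)$. Then $\tilde g-g\in\mathcal P$ vanishes at $x$, hence at $y$, and $f(y)=g(y)$.
\end{proof}

\subsection{Penalizing the Equation}
In the next two lemmas, $g$ and $h\ge0$ are any analytic functions on $U$, and $W$ is given by \eqref{eq:W}.

\begin{lemma}\label{lem:penalty}
Let $h(x)=0$ and $0<c<|g(x)|$. Suppose that
\[\varphi(y):=g(y)-g(x)+c\norm{y-x}\]
is positive at all zeros $y\ne x$ of $h$ in a closed ball $K\subseteq U$ of positive radius centered at $x$. Then $(x,0)\in\bar W$.
\end{lemma}
\begin{proof}
For $t>0$, let $y_t$ minimize $t\varphi+h$ on $K$. This function vanishes at $x$, so
\begin{equation}\label{eq:compare}
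0\le h(y_t)\le-t\varphi(y_t).
\end{equation}
Thus every limit point $y$ of $y_t$ as $t\downarrow0$ has $h(y)=0$ and $\varphi(y)\le0$, which forces $y=x$. Hence $y_t\to x$, and \eqref{eq:compare} gives $h(y_t)/t\to0$.

For small $t$, the point $y_t$ is interior to $K$. It minimizes the sum of the smooth function $tg+h$ and a $tc$-Lipschitz function, so
\[\norm{t\grad g(y_t)+\grad h(y_t)}\le tc.\]
Since $|g(y_t)|\to|g(x)|>c$, both inequalities in \eqref{eq:W} hold at $(y_t,t)$ for small $t$.
\end{proof}

\subsection{Orders of Vanishing along an Arc}
\begin{lemma}\label{lem:order}
If $g(x^*)=0$, then $(x^*,0)\notin\bar W$.
\end{lemma}
\begin{proof}
Otherwise Proposition~\ref{prop:curve} gives an arc $(y(\tau),t(\tau))$ from $(x^*,0)$ into $W$. Put $G=g\circ y$ and $H=h\circ y$. For small $\tau>0$, the two inequalities in \eqref{eq:W} give
\[0\le H<tG^2,\qquad |tG'+H'|=\left|\inn{t\grad g(y)+\grad h(y)}{y'}\right|\le|tG|\norm{y'}.\]
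By the first, $a:=\ord G$ and $b:=\ord t$ are finite. Also $a\ge1$, because $G(0)=0$. The two inequalities now yield
\[\ord H'\ge 2a+b-1\ge a+b,\qquad \ord(tG'+H')\ge a+b.\]
Subtracting, we get $\ord(tG')\ge a+b$. But $\ord(tG')=a+b-1$.
\end{proof}

\subsection{Location of the Approximate Stationary Points}
\begin{proof}[Proof of Theorem~\ref{thm:value}]
Subtract a constant so that $f(x^*)=0$. If no $r$ works, there are $\delta_k$-stationary points $x_k\to x^*$ with $\delta_k<|f(x_k)|$. By Lemma~\ref{lem:model}, after passing to a subsequence, one pair $(g,h)$ is a model at every $x_k$. Then $g(x_k)=f(x_k)$, and so $g(x^*)=0$.

For each $k$, choose $c$ with $\delta_k<c<|g(x_k)|$. By \eqref{eq:cone} and the definition of a model, Lemma~\ref{lem:penalty} applies at $x_k$ and gives $(x_k,0)\in\bar W$. Hence $(x^*,0)\in\bar W$, contradicting Lemma~\ref{lem:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
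Take $r$ from Theorem~\ref{thm:value}. Choose $r_1\in(0,r)$ so that $\bar B(x^*,r_1)\cap\Omega$ is compact and $x^*$ is the only minimum point of $f$ on it. Given $\varepsilon>0$, put
\[\delta_0:=\min\left\{f(x)-f(x^*):\ x\in\Omega,\ \varepsilon\le\norm{x-x^*}\le r_1\right\}>0,\]
or $\delta_0:=1$ if there is no such $x$. If $\delta<\delta_0$ and $x\in B(x^*,r_1)\cap\Omega$ is $\delta$-stationary, then $f(x)-f(x^*)\le\delta<\delta_0$. Therefore $\norm{x-x^*}<\varepsilon$.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:model} and~\ref{lem:penalty} work equally well for $C^1$ data. Analyticity matters only in Lemma~\ref{lem:order}. It has to matter somewhere, since Theorem~\ref{thm:main} fails for $C^\infty$ layers \cite[Example 3.2]{DLL}.
\end{remark}

\section{Properties of Stationary Points}\label{sec:values}
The case $\delta=0$ of the value estimate recovers two further facts from \cite{DLL}.

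\begin{corollary}
Let $\Omega$ and $f$ be as in Theorem~\ref{thm:main}. All stationary points close enough to a local minimum point are local minimum points. If $\Omega$ is compact, then $f$ takes finitely many values on its stationary points.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:value}, each $x^*\in\Omega$ is the center of an open ball in which all stationary points have the value $f(x^*)$. If $x^*$ is a local minimum point, shrink the ball until $f\ge f(x^*)$ on its intersection with $\Omega$. This proves the first claim. For the second, cover $\Omega$ by finitely many such balls.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}
We have obtained the convergence lemma from one penalized minimization and one arc. The characterization of convergence stability in \cite[Theorem 1.3]{DLL} depends on stratifications only through that lemma, so it no longer needs them. We have not reproved the decomposition of the stationary set into analytic manifolds \cite[Theorem 1.2]{DLL}, which is itself a stratification statement. The method leaves two questions.
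\begin{enumerate}
\item \emph{An effective radius.} Once $r_1$ is known, our $\delta_0$ is explicit in the values of $f$. The radius itself comes from an argument by contradiction. For which classes of objectives can the distance from $(x^*,0)$ to $W$ be usefully bounded from below?
\item \emph{Clarke stationarity.} Property \eqref{eq:cone} can fail at Clarke stationary points. The corresponding estimate for them is known through stratifications \cite{BDLS}. Does it have an equally short penalty proof on semi-analytic domains?
\end{enumerate}

\appendix
\section{Verifying Curve Selection for Strict Inequalities}\label{app:curve}
A reader who accepts Proposition~\ref{prop:curve} can skip this appendix. We include the standard discriminant argument to show that the citation conceals no stratification theorem. It uses three textbook facts on convergent power series (see, e.g., \cite{Ruiz}).
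\begin{itemize}
\item \emph{Weierstrass preparation.} Let $p(u,z)$ be analytic near $0\in\R^{N-1}\times\R$, with $p(0,z)$ of finite order $d$. Near $0$, $p$ is a nonvanishing analytic function times a monic polynomial $P(u,z)$ in $z$, with coefficients analytic in $u$ and $P(0,z)=z^d$.
\item \emph{Unique factorization.} The ring of real convergent power series in finitely many variables is factorial.
\item \emph{Puiseux's theorem.} Let $Q(\tau,z)$ be a monic polynomial in $z$ with coefficients analytic near $\tau=0$. For some integer $q\ge1$ we have $Q(\tau^q,z)=\prod_j(z-\zeta_j(\tau))$, where the $\zeta_j$ are convergent complex power series.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Take $w=0$. We prove the following claim by induction on $N$.
\begin{quote}
\emph{If $p$ is a nonzero analytic germ at $0\in\R^N$, there are arbitrarily small open neighborhoods $V$ of $0$ such that there is an arc from $0$ into every connected component of $V\setminus\{p=0\}$.}
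\end{quote}
The proposition follows with $p=p_1\cdots p_k$, since $W\cap V$ is a nonempty union of such components.

If $p(0)\ne0$, which covers $N=0$, take a small ball and the constant arc. Otherwise, after a linear change of coordinates, preparation lets us replace $p$ by $P(u,z)$. Deleting repeated factors does not change the zeros of $P$, so we may assume that its discriminant $\Delta(u)$ is a nonzero germ. Fix a small $\rho>0$. Apply the claim to $\Delta$, with a neighborhood $V'$ so small that all roots of $P(u,\cdot)$ have modulus less than $\rho$ for $u\in V'$. Put $V=V'\times(-\rho,\rho)$.

Let $C$ be a component of $V\setminus\{P=0\}$. Being open, it contains a point $(u_0,z_0)$ with $\Delta(u_0)\ne0$. Let $C'$ be the component of $u_0$ in $V'\setminus\{\Delta=0\}$. Over $C'$ all complex roots of $P(u,\cdot)$ are simple. So the real roots are constant in number and form continuous functions $\xi_1<\dots<\xi_l$. Their graphs cut $C'\times(-\rho,\rho)$ into $l+1$ connected bands on which $P\ne0$, and the band containing $(u_0,z_0)$ lies in $C$. It remains to find an arc into each band.

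By induction there is an arc $u(\tau)$ from $0$ into $C'$. After replacing $\tau$ by a power, the roots of $P(u(\tau),\cdot)$ are convergent series $\zeta_j(\tau)$ vanishing at $0$. Their values are distinct for small $\tau>0$. Hence, for such $\tau$, each continuous function $\xi_i(u(\tau))$ coincides with a single one of these series, say $\eta_i(\tau)$, which is then real. Take $z(\tau)$ to be
\[\eta_1(\tau)-\tau,\qquad \tfrac12\bigl(\eta_i(\tau)+\eta_{i+1}(\tau)\bigr)\quad(1\le i<l),\qquad\text{or}\qquad\eta_l(\tau)+\tau,\]
and take $z(\tau)=0$ if $l=0$. These choices give an arc $(u(\tau),z(\tau))$ from $0$ into each of the $l+1$ bands.
\end{proof}

\end{document}
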